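# Learning Description Logic Ontologies from ABox and Query Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funk, Grosser, and Lutz showed that it is hard to decide whether labeled examples $(\mathcal A,q)$, with $\mathcal A$ an ABox and $q$ a query, admit a fitting $\mathcal{ALC}$- or $\mathcal{ALCI}$-ontology. For conjunctive queries (CQs) and their unions (UCQs), the problem is 2ExpTime-complete in both logics. We ask whether such ontologies are also hard to learn. As in their work, ontologies may use auxiliary symbols. A learner must output an ontology in the logic of the target, which need not be evaluable in polynomial time. In this setting, $\mathcal{ALC}$-ontologies are PAC learnable from UCQ examples in polynomial time. For $\mathcal{ALCI}$, the same holds with atomic queries and full CQs. With CQs, however, single exponential time is necessary and sufficient. This lower bound is unconditional and holds for connected ABoxes and queries. We also show that, in both logics, smallest fitting ontologies for (U)CQ examples have single exponential size in the worst case, and that a fitting ontology can be constructed in single exponential time whenever one exists.

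## 1 Introduction

Fitting a hypothesis to labeled examples and learning from such examples usually stand or fall together. An algorithm that finds small fitting hypotheses is a learner in the probably approximately correct (PAC) sense (Blumer et al. 1987). Conversely, hardness of fitting is a standard way to rule out efficient learning, for propositional formulas (Pitt and Valiant 1988) as well as for database queries (ten Cate et al. 2024).

Funk, Grosser, and Lutz (2025) introduced a fitting problem for description logic (DL) ontologies. An example is a pair $(\mathcal A,q)$ of an ABox and a Boolean query, and an ontology $\mathcal O$ fits if $\mathcal A\cup\mathcal O\models q$ holds for the positive examples and fails for the negative ones. Fitting existence is coNP-complete for atomic queries (AQs) and full CQs, and 2ExpTime-complete for CQs and UCQs. These complexities are the same for $\mathcal{ALC}$ and for its extension $\mathcal{ALCI}$ with inverse roles.

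In this article, we ask whether the hardness carries over to learning. Examples are drawn from an unknown distribution and labeled by an unknown ontology. How long does it take to produce an ontology that labels almost all future examples correctly? The table gives the answer, where "exponential" means $2^{N^{\Theta(1)}}$ in the usual PAC parameters $N$.

| | both logics, AQs and full CQs | $\mathcal{ALC}$, (U)CQs | $\mathcal{ALCI}$, (U)CQs |
|---|---|---|---|
| fitting existence (known) | coNP-complete | 2ExpTime-complete | 2ExpTime-complete |
| time for PAC learning | polynomial | polynomial | exponential |

The polynomial time learner does not search for a small ontology that fits its sample. It writes down an ontology that contains the search as a satisfiability problem and gives exactly the same query answers as the result of the search. The cost thus moves to the reasoner, whose task is ExpTime-hard for these logics in any case. This depends on auxiliary symbols, which the fitting ontologies of Funk, Grosser, and Lutz also use. It yields neither readable ontologies nor polynomial time prediction.

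For $\mathcal{ALCI}$ and CQs, we prove that no learner is efficient, without any complexity-theoretic assumption. The difficulty is that a learner need not solve the hard problems that we put into its examples, since disjunction lets it keep all candidate solutions open. We show that generalization forces it to discard most candidates while retaining the correct one, and we diagonalize against this ability. Learning thus separates two logics that have the same fitting complexity.

The running time of a learner is measured against the size of the target, so we also determine how large fitting ontologies have to be. For (U)CQ examples, single exponential size is sufficient and sometimes necessary, in both logics. A fitting ontology can moreover be constructed in single exponential time if there is one. This is exponentially faster than deciding whether there is one.

The longer verifications are in the appendix.

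**Related Work.** Funk, Grosser, and Lutz (2025) state no learning results and no size bounds for (U)CQ examples. Grosser and Lutz (2026) study the same fitting problem for $\mathcal{EL}$ and $\mathcal{ELI}$, with size bounds in most cases. The main positive results on learning ontologies concern lightweight DLs and use membership queries (Konev et al. 2018; Ozaki, Persia, and Mazzullo 2020); see also the survey by Ozaki (2020). Bounded fitting learns DL concepts from few examples, but not in polynomial time (ten Cate et al. 2023; Funk, Jung, and Voellmer 2026). We know of no earlier polynomial time PAC learner for $\mathcal{ALC}$-ontologies.

It is folklore that a learner whose hypotheses are arbitrary programs can postpone its work until they are evaluated; see the discussions of evaluability by Schapire (1990) and Kearns and Vazirani (1994). Our upper bounds for learning realize this idea within the ontology language itself, and our lower bound shows where it fails.

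## 2 Preliminaries

### Description Logic

A *role* is a role name $r$ or its inverse $r^-$. The $\mathcal{ALCI}$-concepts are built from $\top$ and concept names using $\neg$, $\sqcap$, and $\exists r$ for roles $r$, with the usual abbreviations. $\mathcal{ALC}$ has no inverse roles. Throughout, $\mathcal L\in\{\mathcal{ALC},\mathcal{ALCI}\}$. An *ontology* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$. An *ABox* $\mathcal A$ is a finite non-empty set of assertions $A(a)$ and $r(a,b)$, with individuals $\mathsf{ind}(\mathcal A)$. The semantics is standard (Baader et al. 2017), and individuals denote themselves.

The *size* $\|\cdot\|$ of a syntactic object is the number of nodes in its syntax trees. A *tree concept* is built from $\top$ and concept names using only $\sqcap$ and $\exists r$. An ontology is in *normal form* if its CIs have the shapes
$$\top\sqsubseteq A,\quad A\sqcap A'\sqsubseteq B,\quad A\sqsubseteq B\sqcup B',\quad A\sqsubseteq\exists r.B,\quad \exists r.A\sqsubseteq B,\quad A\sqsubseteq\bot,$$
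where $A,A',B,B'$ are concept names. Every $\mathcal O$ can be put into normal form in polynomial time using $O(\|\mathcal O\|)$ fresh concept names. The result implies $\mathcal O$, and every model of $\mathcal O$ expands to a model of it.

For a homomorphism $h$ from $\mathcal A$ to an interpretation $\mathcal I$, let $\mathcal I_{\mathcal A,h}$ consist of the role assertions of $\mathcal A$ and, rooted at each individual $a$, a disjoint copy of the $\mathcal L$-unraveling of $\mathcal I$ at $h(a)$. The unravelings are trees. For $\mathcal{ALC}$, their edges point away from the root. The following is standard; see Section 6.1 of Funk, Grosser, and Lutz (2025).

**Lemma 1.** *If $\mathcal I$ is a model of an $\mathcal L$-ontology $\mathcal O$, then $\mathcal I_{\mathcal A,h}$ is a model of $\mathcal A$ and $\mathcal O$. Moreover, $h$ extends to a homomorphism from $\mathcal I_{\mathcal A,h}$ to $\mathcal I$.*

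### Queries and Examples

A *CQ* is an existentially quantified, non-empty conjunction of atoms $A(t)$ and $r(t,t')$ whose terms are variables or individuals. It is *full* if it has no variables, and an *AQ* if it has the form $A(a)$. A *UCQ* is a disjunction of CQs.

An *example* is a pair $(\mathcal A,q)$ such that all individuals of $q$ occur in $\mathcal A$. An ontology $\mathcal O$ *entails* it if $\mathcal A\cup\mathcal O\models q$. It *fits* $E=(E^+,E^-)$ if it entails all examples in $E^+$ and none in $E^-$.

Let $\Sigma$ be a finite set of concept and role names. Names outside $\Sigma$ are *auxiliary*. Two ontologies are *$\Sigma$-equivalent* if they entail the same UCQ examples over $\Sigma$. We use the following known results.

**Proposition 1.**

1. *Satisfiability of $\mathcal{ALC}$-ontologies is ExpTime-complete (Baader et al. 2017).*
2. *Entailment is in ExpTime for $\mathcal{ALC}$ and UCQs (Lutz 2008; Bednarczyk 2021), and for $\mathcal{ALCI}$ and full CQs (Baader et al. 2017).*
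3. *For $\mathcal{ALCI}$ and UCQs, entailment is decidable in time $2^{(\|\mathcal A\|+\|\mathcal O\|+2)^{\mathrm{poly}(\|q\|)}}$ (Glimm et al. 2008).*
4. *For $\mathcal{ALCI}$, entailment is 2ExpTime-hard already for ABoxes $\{A(a)\}$ and connected CQs without individuals (Lutz 2007; 2008).*

### PAC Learning

Let $\mathcal Q$ be a query language. A *PAC learner for $(\mathcal L,\mathcal Q)$* is a randomized algorithm with inputs $\Sigma$, $s$, $n$, $\varepsilon$, and $\delta$. It draws examples from a distribution on $\mathcal Q$-examples over $\Sigma$ of size at most $n$. Each example is labeled according to whether it is entailed by a *target* $\mathcal L$-ontology of size at most $s$. The learner outputs an $\mathcal L$-ontology $\mathcal H$, whose *error* is the probability that it mislabels a random example. For every target and distribution, the error must be at most $\varepsilon$ with probability at least $1-\delta$. Both the target and $\mathcal H$ may use auxiliary names.

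Running time includes drawing the examples and writing $\mathcal H$. It is measured in
$$N=|\Sigma|+s+n+1/\varepsilon+1/\delta.$$
As in (ten Cate et al. 2024), we do not require that hypotheses can be evaluated in polynomial time. That requirement would exclude $\mathcal{ALC}$ as a hypothesis language from the outset.

## 3 Learning in Polynomial Time

We start with the observation that a CI can be switched on and off by the satisfiability of an unrelated ontology.

**Example 1.** Let $\Sigma=\{\mathsf{Author},\mathsf{Person}\}$. The ontology
$$\{\mathsf{Author}\sqsubseteq\mathsf{Person}\sqcup U,\quad U\sqsubseteq X,\quad U\sqsubseteq\neg X\}$$
is $\Sigma$-equivalent to $\{\mathsf{Author}\sqsubseteq\mathsf{Person}\}$. Without its last CI, it is $\Sigma$-equivalent to the empty ontology.

Since satisfiability is ExpTime-hard, any exponential time computation can operate such a switch.

**Lemma 2.** *Let $W\in$ ExpTime. Given a word $w$, a set $\Sigma$, and an $\mathcal L$-ontology $\mathcal P$, one can compute in polynomial time an $\mathcal L$-ontology that is $\Sigma$-equivalent to*
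$$\mathcal O=\{\alpha\in\mathcal P\mid (w,\alpha)\in W\}.$$

*Proof.* For each $\alpha\in\mathcal P$, compute an $\mathcal{ALC}$-ontology $\mathcal G_\alpha$ that is satisfiable if and only if $(w,\alpha)\notin W$. This takes polynomial time by Proposition 1(1). Let the $\mathcal G_\alpha$ use pairwise disjoint sets of fresh names, and take further fresh concept names $U_\alpha$. For each $\alpha=(C\sqsubseteq D)$ in $\mathcal P$, the output $\mathcal H$ contains

- $C\sqsubseteq D\sqcup U_\alpha$,
- $U_\alpha\sqcap C'\sqsubseteq D'$ for every $C'\sqsubseteq D'$ in $\mathcal G_\alpha$, and
- $U_\alpha\sqsubseteq\forall r.U_\alpha$ for every role name $r$ in $\mathcal G_\alpha$.

If $U_\alpha$ is non-empty in a model of $\mathcal H$, then the restriction of this model to $U_\alpha$ is a model of $\mathcal G_\alpha$. Hence $U_\alpha$ is empty for all $\alpha\in\mathcal O$, and $\mathcal H$ implies $\mathcal O$.

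Conversely, let $(\mathcal A,q)$ be over $\Sigma$ and let $\mathcal I$ be a model of $\mathcal A$ and $\mathcal O$ with $\mathcal I\not\models q$. Choose a model $\mathcal M_\alpha$ of $\mathcal G_\alpha$ for each $\alpha\in\mathcal P\setminus\mathcal O$. We combine these models in the spirit of fusions of logics (Baader et al. 2002). Let $\mathcal J$ have domain $\Delta^{\mathcal I}\times\prod_{\alpha\notin\mathcal O}\Delta^{\mathcal M_\alpha}$.

For $\alpha\in\mathcal O$, the name $U_\alpha$ and all names of $\mathcal G_\alpha$ are empty in $\mathcal J$. For $\alpha\notin\mathcal O$, the name $U_\alpha$ holds everywhere and the names of $\mathcal G_\alpha$ belong to coordinate $\alpha$. All other names belong to the first coordinate. A concept name holds at a tuple if it holds in its own coordinate. A role name connects two tuples if it connects them in its own coordinate and they agree in all others.

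By induction, a concept over the names of one coordinate holds at a tuple if and only if it holds in that coordinate. Thus $\mathcal J$ is a model of $\mathcal H$. Fix a tuple $\bar d$ and identify each individual $a$ with $(a,\bar d)$. Then $\mathcal J$ is a model of $\mathcal A$. The first projection preserves all names in $\Sigma$ and fixes the individuals, so $\mathcal J\not\models q$. ∎

Let $\mathsf{Ont}(\Sigma,s)$ be the set of $\mathcal L$-ontologies of size at most $s$ whose auxiliary names come from a fixed list of $s$ concept names and $s$ role names. Up to renaming auxiliary names, it contains every $\mathcal L$-ontology of size at most $s$. Moreover,
$$\ln|\mathsf{Ont}(\Sigma,s)|=O(s\log(s+|\Sigma|)).$$
Given a list $E$ of labeled examples over $\Sigma$, the *best* ontology in $\mathsf{Ont}(\Sigma,s)$ is the one that mislabels the fewest entries of $E$. Ties are broken by size and then lexicographically. If some ontology of size at most $s$ fits $E$, then the best ontology is a smallest fitting one.

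**Theorem 1.** *Let $(\mathcal L,\mathcal Q)$ be $(\mathcal{ALC},\mathrm{UCQ})$ or $(\mathcal{ALCI},\mathrm{FullCQ})$. Given $\Sigma$, a list $E$ of labeled $\mathcal Q$-examples over $\Sigma$, and $s$ in unary, one can compute in polynomial time an $\mathcal L$-ontology that is $\Sigma$-equivalent to the best ontology in $\mathsf{Ont}(\Sigma,s)$.*

*Proof.* Let $w=(\Sigma,E,1^s)$. By Proposition 1(2), exhaustive search finds the best ontology in time exponential in $|w|$. Let $\mathcal O_w$ be its normal form, with the $O(s)$ fresh concept names taken from a second fixed list. Then $W=\{(w,\alpha)\mid\alpha\in\mathcal O_w\}$ is in ExpTime.

Let $\mathcal P$ consist of all $\mathcal L$-CIs in normal form over $\Sigma$ and the two lists. Each such CI has at most three names, so $\mathcal P$ has polynomial size. As $\mathcal O_w\subseteq\mathcal P$, Lemma 2 applies. ∎

**Theorem 2.** *There are polynomial time PAC learners for $(\mathcal{ALC},\mathrm{UCQ})$ and for $(\mathcal{ALCI},\mathrm{FullCQ})$. They use $O\big((s\log(s+|\Sigma|)+\log\frac1\delta)/\varepsilon\big)$ examples.*

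*Proof.* Draw $M=\lceil\varepsilon^{-1}\ln(|\mathsf{Ont}(\Sigma,s)|/\delta)\rceil$ examples and apply Theorem 1. The best ontology fits the sample because the target does. The probability that some member of $\mathsf{Ont}(\Sigma,s)$ with error above $\varepsilon$ fits the sample is at most $|\mathsf{Ont}(\Sigma,s)|(1-\varepsilon)^M\le\delta$. By $\Sigma$-equivalence, the output has the same error as the best ontology. ∎

The same algorithm tolerates arbitrary labels. With $\lceil 2\varepsilon^{-2}\ln(2|\mathsf{Ont}(\Sigma,s)|/\delta)\rceil$ examples, Hoeffding's inequality shows that its error exceeds the least error of any $\mathcal L$-ontology of size at most $s$ by at most $\varepsilon$, with probability at least $1-\delta$.

There is no conflict with the hardness of fitting existence. The algorithm always returns an ontology and does not tell us whether it fits.

## 4 Inverse Roles and CQs

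We now turn to $\mathcal{ALCI}$ with CQs and UCQs. Here, checking an example is exponentially harder than checking satisfiability, and the gap shows up in the cost of learning.

### 4.1 Upper Bound

**Theorem 3.** *There is a PAC learner for $(\mathcal{ALCI},\mathrm{UCQ})$ that runs in time $2^{\mathrm{poly}(N)}$ and has the sample size of Theorem 2.*

*Proof.* By Proposition 1(3), the ontology $\mathcal O_w$ in the proof of Theorem 1 can be computed in time $2^{2^{p(|w|)}}$ for a polynomial $p$. Pad $w$ to length $2^{p(|w|)}$. The padded version of $W$ is in ExpTime, and the rest is unchanged. ∎

### 4.2 Lower Bound

**Theorem 4.** *There is a $c>0$ such that no PAC learner for $(\mathcal{ALCI},\mathrm{CQ})$ runs in time $O(2^{N^c})$. This holds even if the learner only has to succeed when all ABoxes and queries are connected.*

We first need examples that impose CIs on every fitting ontology and that are themselves entailed by a small ontology. A *rule* is a CI $C\sqsubseteq D$ in which $C$ is a tree concept, $D$ is a tree concept or a disjunction of two concept names, and each side contains a name.

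**Lemma 3.** *From a finite set $\mathcal O$ of rules, one can compute in polynomial time a set $\mathsf{Ex}(\mathcal O)$ of CQ examples with connected ABoxes and queries, and an ontology $\mathcal O^+$, such that:*

1. *$\mathcal O^+$ entails all examples in $\mathsf{Ex}(\mathcal O)$;*
2. *every $\mathcal{ALCI}$-ontology that entails all examples in $\mathsf{Ex}(\mathcal O)$ implies $\mathcal O$;*
3. *every model of $\mathcal O$ extends to a model of $\mathcal O^+$ by adding elements and interpreting fresh names, without changing the extension of any other name.*

The proof uses the choice gadget of Funk, Grosser, and Lutz (2025, Section 6.3). We also adapt their relativization. For $\mathcal O$ in normal form and fresh concept names $R$ and $F$, let $\mathcal O[R,F]$ contain the rule $R\sqcap C\sqsubseteq D'$ for every $C\sqsubseteq D$ in $\mathcal O$. Here $D'$ is $\exists r.(R\sqcap B)$ if $D=\exists r.B$, it is $F$ if $D=\bot$, and it is $D$ otherwise. Inspection of the six shapes gives:

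$(*)$ If $R$ is non-empty and $F$ is empty in a model of $\mathcal O[R,F]$, then its restriction to $R$ is a model of $\mathcal O$.

Next, we define the function used for diagonalization. Read each $x\in\{0,1\}^m$ as the code of a deterministic Turing machine, in such a way that every machine has infinitely many codes. If this machine halts on $x$ within $2^{2^m}$ steps with an output in $\{0,1\}^m$, let $g(x)$ be the output. Otherwise, let $g(x)=0^m$. The bits of $g(x)$ are computable in double exponential time, so Proposition 1(4) lets us hide them in a query entailment problem.

**Lemma 4.** *Given $x\in\{0,1\}^m$, one can compute in polynomial time a set of rules $\mathcal O_x$ and a connected CQ $q_x$ without individuals, with distinguished concept names $\mathsf{Start}$, $F$, and $K_{i,b}$ for $1\le i\le m$ and $b\in\{0,1\}$, such that:*

1. *in every model of $\{\mathsf{Start}(a)\}$ and $\mathcal O_x$ that falsifies $q_x$, the name $F$ is empty and $a$ satisfies $K_{i,g(x)_i}$ for all $i$;*
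2. *there is such a model in which all $K_{i,1-g(x)_i}$ are empty.*

A learner that sees only $\mathsf{Ex}(\mathcal O_x)$ and the negative example $(\{\mathsf{Start}(a)\},q_x)$ can return $\mathcal O_x^+$ without knowing anything about $g(x)$. We therefore add one example for every possible value of $g(x)$.

*Proof of Theorem 4.* Let $x\in\{0,1\}^m$. The *fixed examples* are those in $\mathsf{Ex}(\mathcal O_x)$ and $(\{\mathsf{Start}(a)\},q_x)$. Let $k$ be their number. For $y\in\{0,1\}^m$, let
$$e_y=(\{K_{1,y_1}(a),\dots,K_{m,y_m}(a)\},\,F(a)).$$
The target is
$$\mathcal O_x^+\cup\{K_{i,1-g(x)_i}\sqsubseteq F\mid 1\le i\le m\}.$$
It entails $\mathsf{Ex}(\mathcal O_x)$ and all $e_y$ with $y\ne g(x)$. By Lemmas 4(2) and 3(3), it entails neither $(\{\mathsf{Start}(a)\},q_x)$ nor $e_{g(x)}$.

Give each fixed example probability $1/(2k)$ and each $e_y$ probability $2^{-m-1}$. Set $\varepsilon=1/(20k)$ and $\delta=1/10$. Suitable inputs $\Sigma,s,n$ can be computed from $x$ in polynomial time, since the size of the target does not depend on $g(x)$. There is a constant $d$, independent of the learner, such that $N\le m^d$ for large $m$. Put $c=1/(3d)$, and suppose that some learner runs in time $O(2^{N^c})$. For large $m$, it makes at most $t=2^{\lceil\sqrt m\rceil}$ steps.

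For an ontology $\mathcal H$, let
$$S(\mathcal H)=\{y\in\{0,1\}^m\mid \mathcal H\text{ does not entail }e_y\}.$$
Assume that $\mathcal H$ has error at most $\varepsilon$. Then it labels all fixed examples correctly. It thus implies $\mathcal O_x$ by Lemma 3(2), and it has a model that satisfies $\mathsf{Start}(a)$ and falsifies $q_x$. By Lemma 4(1), this model is a countermodel for $e_{g(x)}$. Moreover, $\mathcal H$ mislabels at most $\varepsilon2^{m+1}\le2^m/10$ examples $e_y$. For large $m$, we obtain
$$g(x)\in S(\mathcal H)\quad\text{and}\quad|S(\mathcal H)|\le 2^m/5.\tag{$\dagger$}$$

Now consider the experiment in which the learner is run for at most $t$ steps and *every* $e_y$ is labeled positive. If no ontology is returned, take $\mathcal H=\{\top\sqsubseteq\bot\}$. This experiment can be carried out without knowing $g(x)$. It differs from a correct run only if $e_{g(x)}$ is drawn, which has probability at most $t2^{-m}\le1/10$ for large $m$. So $(\dagger)$ holds with probability at least $4/5$.

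Let $p(y)$ be the probability, in this experiment, that $y\in S(\mathcal H)$ and $|S(\mathcal H)|\le2^m/5$. Then $p(g(x))\ge4/5$, while the average of $p(y)$ over all $y$ is at most $1/5$.

Let $T$ be the deterministic machine that, on input $x$, computes all $p(y)$ and outputs the first $y$ that minimizes $p(y)$. We have shown that $T(x)\ne g(x)$ for all sufficiently long $x$. To compute $p$, the machine enumerates all sequences of $t$ examples and $t$ coin flips. For each output $\mathcal H$, which has size at most $t$, it finds $S(\mathcal H)$ by $2^m$ entailment tests. These involve only AQs, so by Proposition 1(2) the total time is
$$2^{\mathrm{poly}(t)}=2^{2^{O(\sqrt m)}}.$$
This is below $2^{2^m}$ for large $m$. If $x$ is a sufficiently long code of $T$, then $g(x)=T(x)$ by definition of $g$, a contradiction. ∎

## 5 The Size of Fitting Ontologies

So far, a bound on the size of a fitting ontology was given. We now determine how large it may have to be for (U)CQ examples.

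### 5.1 Upper Bounds

**Theorem 5.** *Let $\mathcal L\in\{\mathcal{ALC},\mathcal{ALCI}\}$.*

1. *If a collection $E$ of labeled UCQ examples of total size $n$ admits a fitting $\mathcal L$-ontology, then it admits one of size $2^{O(n^3\log n)}$.*
2. *There is a single exponential time algorithm that, given $E$, outputs an $\mathcal L$-ontology that fits $E$ whenever some $\mathcal L$-ontology does.*

Let $\Sigma$ be the set of names in $E$ and let $u$ be a fresh role name. Let $\mathcal C$ be the set of tree concepts of $\mathcal L$ over $\Sigma\cup\{u\}$ that have size at most $7n$. It is closed under subconcepts, and $|\mathcal C|=n^{O(n)}$.

A *requirement* is an example $(\mathcal B,q)$ over $\Sigma$ of size at most $n$ in which $\mathcal B$ is connected. Here we also admit the empty disjunction as $q$, which is entailed exactly if $\mathcal B$ is inconsistent with the ontology. A *certificate* for $(\mathcal B,q)$ is a map $\gamma:\mathsf{ind}(\mathcal B)\to\mathcal C$ such that $q$ holds in every model of $\mathcal B$ in which each $b$ satisfies $\gamma(b)$. This can be tested by attaching to each $b$ the tree described by $\gamma(b)$ and evaluating $q$.

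An interpretation $\mathcal I$ *certifies* $(\mathcal B,q)$ if for every homomorphism $h:\mathcal B\to\mathcal I$ there is a certificate $\gamma$ with $h(b)\in\gamma(b)^{\mathcal I}$ for all $b$. Degree and distance in $\mathcal I$ refer to the undirected graph of all role edges.

**Lemma 5.** *Let the $\mathcal L$-ontology $\mathcal O$ entail all requirements in a set $R$, but not the example $(\mathcal A,q)$ over $\Sigma$ of size at most $n$. Then $\mathcal A$ has a countable model of degree at most $|\mathcal C|+n$ that falsifies $q$ and certifies all requirements in $R$.*

An ontology cannot directly recognize a match of a cyclic ABox $\mathcal B$. Under bounded degree, however, colors can serve as local names for elements, an idea that we take from Häggkvist and Hell (1993) and Gogacz, Ibáñez-García, and Murlak (2018). We let each element store a description of its neighborhood in terms of these colors. There are double exponentially many descriptions, but single exponentially many concept names suffice to write one down.

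Given $D\ge2$, let $K$ be a set of $D^{2n+2}$ colors. For $k,k'\in K$, we use the following fresh concept names.

- $N_{k,j}$, for $0\le j\le n$, says that color $k$ occurs within distance $j$.
- $T_{k,C}$, for $C\in\mathcal C$, says that the nearby element of color $k$ satisfies $C$.
- $T_{k,r,k'}$, for role names $r\in\Sigma$, says that this element has an $r$-successor of color $k'$.

We call $T_{k,C}$ and $T_{k,r,k'}$ the *$k$-records*. For a set $R$ of requirements, the ontology $\mathcal O_{R,D}$ contains the following CIs, for all $k,k'\in K$, $j<n$, $C\in\mathcal C$, role names $r\in\Sigma$, and all $Z$ that are a $k$-record or the negation of one:

1. $\top\sqsubseteq\bigsqcup_{k\in K}N_{k,0}$;
2. $N_{k,j}\sqsubseteq N_{k,j+1}$, $\;N_{k,j}\sqsubseteq\forall r.N_{k,j+1}$, and $\exists r.N_{k,j}\sqsubseteq N_{k,j+1}$;
3. $N_{k,0}\sqsubseteq(T_{k,C}\leftrightarrow C)$ and $N_{k,0}\sqcap\exists r.N_{k',0}\sqsubseteq T_{k,r,k'}$;
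4. $N_{k,n}\sqcap Z\sqsubseteq\forall r.(N_{k,n}\to Z)$;
5. for each $(\mathcal B,q)\in R$ and each map $\kappa:\mathsf{ind}(\mathcal B)\to K$, the CI
$$\mathop{\sqcap}_{b}N_{\kappa(b),n}\ \sqcap\mathop{\sqcap}_{A(b)\in\mathcal B}T_{\kappa(b),A}\ \sqcap\mathop{\sqcap}_{r(b,b')\in\mathcal B}T_{\kappa(b),r,\kappa(b')}\ \sqsubseteq\ \bigsqcup_\gamma\ \mathop{\sqcap}_{b}T_{\kappa(b),\gamma(b)},$$
where $b$ ranges over $\mathsf{ind}(\mathcal B)$ and $\gamma$ over the certificates for $(\mathcal B,q)$.

**Lemma 6.** *The ontology $\mathcal O_{R,D}$ entails all requirements in $R$. Every countable interpretation of degree at most $D$ that certifies all requirements in $R$ becomes a model of $\mathcal O_{R,D}$ by interpreting the fresh concept names.*

*Proof of Theorem 5.* We split the positive examples into connected parts, following Funk, Grosser, and Lutz (2025, Section 6.2). Let $(\mathcal A,q)\in E^+$. A *clause* of $q$ is a UCQ obtained by choosing one connected component from each CQ in $q$. There are at most $2^n$ clauses, and $q$ is equivalent to their conjunction. For a clause $p$ and a connected component $\mathcal B$ of $\mathcal A$, let $p_{\mathcal B}$ consist of the disjuncts of $p$ whose individuals all occur in $\mathcal B$. Let $R_E$ be the set of all requirements $(\mathcal B,p_{\mathcal B})$ that arise in this way.

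An ontology entails $(\mathcal A,p)$ if and only if it entails $(\mathcal B,p_{\mathcal B})$ for some $\mathcal B$. The "if" direction is clear. For the converse, take a countermodel for each $(\mathcal B,p_{\mathcal B})$. Their disjoint union is a countermodel for $(\mathcal A,p)$ because the disjuncts of $p$ are connected.

Let $\mathcal O$ fit $E$, let $R$ be the set of requirements in $R_E$ entailed by $\mathcal O$, and put $D=|\mathcal C|+n$. By Lemma 6 and the previous paragraph, $\mathcal O_{R,D}$ entails all positive examples. By Lemmas 5 and 6, it entails no negative example.

We have $|R_E|=2^{O(n)}$ and $|K|=n^{O(n^2)}$. Each requirement has at most $|K|^n$ maps $\kappa$ and at most $|\mathcal C|^n$ certificates. Thus $\mathcal O_{R_E,D}$ has size $2^{O(n^3\log n)}$ and can be constructed in single exponential time. As $\mathcal O_{R,D}\subseteq\mathcal O_{R_E,D}$, this proves Point 1.

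By Proposition 1(3), we can find in double exponential time the first $R\subseteq R_E$ such that $\mathcal O_{R,D}$ fits $E$. If there is none, take $R=\emptyset$. Let $w$ be $E$ padded to sufficiently large exponential length. Then the set $W$ of pairs $(w,\alpha)$ with $\alpha\in\mathcal O_{R,D}$ is in ExpTime. Point 2 follows from Lemma 2 with $\mathcal P=\mathcal O_{R_E,D}$. ∎

If all positive ABoxes are connected, then every fitting ontology entails all of $R_E$. In this case, $\mathcal O_{R_E,D}$ itself fits whenever any $\mathcal L$-ontology does, and Lemma 2 is not needed.

### 5.2 Lower Bound

**Theorem 6.** *For every $m\ge1$, there is a collection $E_m$ of labeled CQ examples of size $O(m^3)$ that admits a fitting $\mathcal{ALC}$-ontology and such that every fitting $\mathcal{ALCI}$-ontology has size at least $2^m$.*

The examples force an ontology to distinguish all $2^{2^m}$ *tables* $f:\{0,1\}^m\to\{0,1\}$. For $1\le j\le m$, let $w^j$ be $w$ with bit $j$ flipped, and let $w^0=w$. Define *moves* $\mu_0,\dots,\mu_m$ on tables. The move $\mu_0$ flips the value at $0^m$, and $\mu_j(f)(w^j)=f(w)$ for $j\ge1$. The moves can bring any position to $0^m$, flip its value, and bring it back. Hence every table is reachable from every other.

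We store tables in the leaves of binary trees and compare them by queries, as in the lower bounds of Lutz (2007) and of Funk, Grosser, and Lutz (2025). Let $\mathcal R_m$ consist of the following rules, for $0\le j\le m$, $1\le i\le m$, and $b\in\{0,1\}$:
$$\begin{aligned}
L_0&\sqsubseteq\exists r_j.L_0,\\
L_{i-1}&\sqsubseteq\exists\mathsf{ch}.(L_i\sqcap P_{i,b}),\\
\exists\mathsf{ch}^-.P_{i,b}&\sqsubseteq P_{i,b},\\
L_m\sqcap P_{i,b}&\sqsubseteq\exists\mathsf{bit}.(B_{i,b}\sqcap\mathsf{On})\sqcap\exists\mathsf{bit}.(B_{i,1-b}\sqcap\mathsf{Off}),\\
L_m&\sqsubseteq V_0\sqcup V_1.
\end{aligned}$$
The names $P_{i,b}$ give the position of a leaf, and $V_0,V_1$ give its value.

A *$j$-test* describes a violation of move $\mu_j$ by leaves $a$ and $a'$ at positions $w$ and $w^j$. For $c\in\{0,1\}$, the tests are:

- for $j\ge1$, the set $\{V_c(a),V_{1-c}(a')\}$;
- for $j=0$, the sets $\{V_c(a),V_{1-c}(a'),P_{i,1}(a)\}$ with $1\le i\le m$, and the set $\{V_c(a),V_c(a'),P_{1,0}(a),\dots,P_{m,0}(a)\}$.

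Each $j$-test gives rise to a *comparison example*. Its ABox contains the test and, for each pair $(i,b)$, a path
$$a\xrightarrow{\mathsf{bit}}v\xleftarrow{\mathsf{bit}}x_m\xleftarrow{\mathsf{ch}}\cdots\xleftarrow{\mathsf{ch}}x_0\xrightarrow{r_j}x'_0\xrightarrow{\mathsf{ch}}\cdots\xrightarrow{\mathsf{ch}}x'_m\xrightarrow{\mathsf{bit}}v'\xleftarrow{\mathsf{bit}}a'$$
with assertions $B_{i,b}(v)$ and $B_{i,b'}(v')$. Here $b'=b$ if $i=j$, and $b'=1-b$ otherwise. The $2m$ paths share only $a$ and $a'$. The query consists of the role atoms of one such path, with variables as inner nodes, together with $\mathsf{On}(v)$ and $\mathsf{On}(v')$. Informally, the example says that two leaves that satisfy a test are not at corresponding positions.

The positive examples of $E_m$ are $\mathsf{Ex}(\mathcal R_m)$ and the comparison examples. The only negative example is
$$(\{L_0(a)\},\ \exists z\,(\mathsf{On}(z)\wedge\mathsf{Off}(z))).$$
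Appendix B shows that $E_m$ is as required.

## 6 Conclusion

With auxiliary symbols available, learning an ontology from ABox and query examples can be much cheaper than deciding whether a fitting one exists. The polynomial time results rest on two properties: entailment is no harder than satisfiability, and every axiom can be switched off by a concept name. Inverse roles with CQs violate the first. Role inclusions $r\sqsubseteq r'$ violate the second. For the extension $\mathcal{ALCH}$ of $\mathcal{ALC}$ with such inclusions, the appendix shows that learnability is equivalent to an open question in complexity theory.

**Theorem 7.** *There is a polynomial time PAC learner for $(\mathcal{ALCH},\mathrm{CQ})$ if and only if BPP = ExpTime.*

We leave open what happens when auxiliary symbols are forbidden. Another open case is $\mathcal{ALCI}$ with CQs in which every variable is connected to an individual, since the query $q_x$ in Theorem 4 is not of this kind.

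## A Proofs for Section 4

**Proof of Lemma 3.** Replace each disjunctive rule $C\sqsubseteq B_0\sqcup B_1$ with the rules
$$C\sqsubseteq\exists\mathsf{alt}.Y_0\sqcap\exists\mathsf{alt}.Y_1,\qquad \exists\mathsf{alt}.(Y_i\sqcap Z)\sqsubseteq B_i\quad(i=0,1),$$
where $\mathsf{alt},Y_0,Y_1,Z$ are fresh for this rule. Call the result $\mathcal O'$. The ontology $\mathcal O^+$ consists of $\mathcal O'$ and, for each replaced rule, the CI
$$\exists\mathsf{alt}.(Y_0\sqcap\neg Z)\sqcap\exists\mathsf{alt}.(Y_1\sqcap\neg Z)\sqsubseteq\bot.$$
For each $C\sqsubseteq D$ in $\mathcal O'$, the set $\mathsf{Ex}(\mathcal O)$ contains $(\mathcal A_C,q_D)$. Here $\mathcal A_C$ is $C$ viewed as a tree-shaped ABox and $q_D$ is $D$ viewed as a tree-shaped CQ, both with root $a$. For each replaced rule, it also contains the *choice example*
$$\big(\{\mathsf{alt}(a,c_i),\mathsf{alt}(a',c_i),Y_i(c_i)\mid i=0,1\},\ \ \exists z\,(\mathsf{alt}(a,z)\wedge\mathsf{alt}(a',z)\wedge Z(z))\big).$$
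Point 1 is immediate.

For Point 2, let $\mathcal I$ be a model of an ontology that entails $\mathsf{Ex}(\mathcal O)$. If $C\sqsubseteq D$ is in $\mathcal O'$ and $d\in C^{\mathcal I}$, there is a homomorphism $h:\mathcal A_C\to\mathcal I$ with $h(a)=d$. By Lemma 1, $q_D$ has a match in $\mathcal I_{\mathcal A_C,h}$, and mapping it back gives $d\in D^{\mathcal I}$. So $\mathcal I$ satisfies $\mathcal O'$.

Now let $C\sqsubseteq B_0\sqcup B_1$ be in $\mathcal O$ and $d\in C^{\mathcal I}$. Then $d$ has $\mathsf{alt}$-successors $d_i\in Y_i^{\mathcal I}$. Map the ABox $\mathcal A$ of the choice example to $\mathcal I$ by $h(a)=h(a')=d$ and $h(c_i)=d_i$. The only common neighbors of $a$ and $a'$ in $\mathcal I_{\mathcal A,h}$ are $c_0$ and $c_1$. Hence some $d_i$ satisfies $Z$, and $d\in B_i^{\mathcal I}$.

For Point 3, consider each replaced rule and each $d\in C^{\mathcal I}$. Give $d$ two new $\mathsf{alt}$-successors $d_0,d_1$. Put $d_i$ into $Y_i$, and into $Z$ if and only if $d\in B_i^{\mathcal I}$. This satisfies the CIs introduced for the rule. Tree concepts over the old names keep their truth values on old elements. If they contain a name, they are false on the new elements. So the remaining rules stay satisfied. ∎

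**Proof of Lemma 4.** Let $j$ and $l$ range over the pairs $(i,b)$. By Proposition 1(4), we can compute in polynomial time $A_j$, $\mathcal O_j$, and a connected CQ $q_j$ without individuals such that, for $j=(i,b)$,
$$\{A_j(a)\}\cup\mathcal O_j\not\models q_j\quad\text{if and only if}\quad g(x)_i=b.$$
We may assume that each $\mathcal O_j$ is in normal form and that different instances share no concept names, role names, or variables.

We first arrange that $q_j$ has a tree-shaped homomorphic image. Let $\mathcal T$ be the Cayley graph of the free group on the role names, with all concept names true everywhere. It is a tree, and every tree-shaped interpretation maps to it. All roles and their inverses are functional in $\mathcal T$. We can therefore test in polynomial time whether $q_j$ maps to $\mathcal T$, by sending one variable to the identity and propagating.

If $q_j$ does not map to $\mathcal T$, it is false in all tree-shaped models. By Lemma 1, it is then entailed only if $A_j$ is unsatisfiable with respect to $\mathcal O_j$. In this case we replace $q_j$ with $\exists z\,X_j(z)$ for a fresh $X_j$, which does not change entailment.

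Fix a variable $z_j$ of $q_j$. The image of $q_j$ in $\mathcal T$ yields a tree concept $D_j$ such that, whenever $d$ satisfies $D_j$, there is a match of $q_j$ that sends $z_j$ to $d$. Take fresh role names $\mathsf{go}$ and $\ell_j$ and fresh concept names $R_j$. Let $q_x$ be the existential closure of
$$\bigwedge_j\big(\ell_j(z,z_j)\wedge\varphi_j\big),$$
where $\varphi_j$ is the conjunction of the atoms of $q_j$. Let $\mathcal O_x$ consist of all $\mathcal O_j[R_j,F]$ and the rules
$$\begin{aligned}
\mathsf{Start}&\sqsubseteq K_{i,0}\sqcup K_{i,1}, &\qquad K_j&\sqsubseteq\exists\mathsf{go}.(A_j\sqcap R_j),\\
F&\sqsubseteq\mathop{\sqcap}_{l}\exists\ell_l.D_l, & R_j&\sqsubseteq\exists\ell_j^-.\mathop{\sqcap}_{l\ne j}\exists\ell_l.D_l.
\end{aligned}$$

For Point 1, take a model that falsifies $q_x$. An element of $F$ would give a match of $q_x$, so $F$ is empty. Suppose that $a$ satisfies $K_j$ with $j=(i,b)$. By $(*)$, the restriction to $R_j$ is a model of $\mathcal O_j$ in which $A_j$ is non-empty. It falsifies $q_j$, since the last rule would extend a match of $q_j$ to one of $q_x$. Hence $b=g(x)_i$. As $a$ satisfies $K_{i,0}$ or $K_{i,1}$ for each $i$, Point 1 follows.

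For Point 2, take disjoint countermodels $\mathcal I_j$ for the $m$ pairs $j=(i,g(x)_i)$, each interpreting only the names of its own instance. Let $R_j$ be the domain of $\mathcal I_j$. Add an element $a$ that satisfies $\mathsf{Start}$ and these $K_j$, with a $\mathsf{go}$-edge to an $A_j$-element of each $\mathcal I_j$. For every $d$ in $\mathcal I_j$, add a new element $\hat d$ with an $\ell_j$-edge to $d$. For every $l\ne j$, give $\hat d$ an $\ell_l$-edge to the root of a new copy of the tree $D_l$. All remaining names are empty.

This is a model of $\mathcal O_x$. In particular, the copies of the trees $D_l$ trigger no rule because they lie outside every $R_j$. A match of $q_x$ must send $z$ to some $\hat d$, say with $d$ in $\mathcal I_j$, and thus $z_j$ to $d$. Since $q_j$ is connected and uses only names of instance $j$, it would then match in $\mathcal I_j$. This is impossible. ∎

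## B Proofs for Section 5

**Proof of Lemma 5.** We may assume that $u$ does not occur in $\mathcal O$. Take a model $\mathcal I$ of $\mathcal A$ and $\mathcal O$ that falsifies $q$, and interpret $u$ as the total relation.

We first show that $\mathcal I$ certifies every $(\mathcal B,q')\in R$. Let $h:\mathcal B\to\mathcal I$ be a homomorphism. By Lemma 1, some CQ $p$ in $q'$ has a match in $\mathcal I_{\mathcal B,h}$. Consider the images of the atoms of $p$. Discard the role edges between individuals, which are assertions of $\mathcal B$. The rest falls into at most $n$ connected pieces, each contained in the tree of a single individual. Describe each piece by a tree concept $C$, rooted at its element closest to that individual. If $\mathcal L=\mathcal{ALC}$, then $C$ has no inverse roles.

Start with $\gamma(b)=\top$ for all $b$. If a piece contains the individual $b$, then $h(b)\in C^{\mathcal I}$, and we add $C$ as a conjunct to $\gamma(b)$. Otherwise $C^{\mathcal I}\neq\emptyset$, so $\exists u.C$ holds everywhere, and we add it to an arbitrary $\gamma(b)$. Each atom and each piece contributes at most three nodes. Thus $\gamma(b)$ has size at most $6n+1$ and belongs to $\mathcal C$. Every model of $\mathcal B$ that satisfies $\gamma$ contains homomorphic images of all pieces, with individuals fixed, and hence satisfies $p$. So $\gamma$ is a certificate that holds under $h$.

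Next, we build $\mathcal J$ together with a homomorphism $\pi:\mathcal J\to\mathcal I$. Start with the individuals and role assertions of $\mathcal A$, and let $\pi$ be the identity on them. For every element $d$ created and every $\exists r.C\in\mathcal C$ true at $\pi(d)$, create one new element $d'$ with $(d,d')\in r^{\mathcal J}$. Let $\pi(d')$ be a witness for $\exists r.C$ at $\pi(d)$. Each $d$ satisfies the same concept names as $\pi(d)$.

Then $\mathcal J$ is a countable model of $\mathcal A$ of degree at most $|\mathcal C|+n$. It falsifies $q$ because $\pi$ is a homomorphism that fixes the individuals. For $C\in\mathcal C$, induction on $C$ shows that $\pi(d)\in C^{\mathcal I}$ implies $d\in C^{\mathcal J}$. Given $h:\mathcal B\to\mathcal J$, a certificate that holds under $\pi\circ h$ in $\mathcal I$ therefore holds under $h$ in $\mathcal J$. ∎

**Proof of Lemma 6.** Let $(\mathcal B,q)\in R$ and consider a model of $\mathcal B$ and $\mathcal O_{R,D}$. By (1), we can choose for each individual $b$ a color $\kappa(b)$ such that $b$ satisfies $N_{\kappa(b),0}$. The ABox $\mathcal B$ is connected and has at most $n$ individuals. By (2), all of them satisfy every $N_{\kappa(b),n}$. By (4), they all agree on every $\kappa(b)$-record.

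By (3), $b$ satisfies $T_{\kappa(b),A}$ if $A(b)\in\mathcal B$, and $T_{\kappa(b),r,\kappa(b')}$ if $r(b,b')\in\mathcal B$. Hence the left-hand side of (5) holds at the individuals. There is thus a certificate $\gamma$ such that they all satisfy every $T_{\kappa(b),\gamma(b)}$. By (3), each $b$ satisfies $\gamma(b)$, and so $q$ holds.

Now let $\mathcal I$ be countable, have degree at most $D$, and certify all requirements in $R$. A ball of radius $2n+1$ has at most $D^{2n+2}$ elements. We can therefore color $\mathcal I$ greedily so that distinct elements within distance $2n+1$ have different colors. Let $d$ satisfy $N_{k,j}$ if an element of color $k$ lies within distance $j$ of $d$. If $d$ satisfies $N_{k,n}$, this element is unique, and we denote it by $d[k]$. Let $d$ satisfy $T_{k,C}$ if $d[k]$ exists and satisfies $C$. Let it satisfy $T_{k,r,k'}$ if $d[k]$ exists and has an $r$-successor of color $k'$.

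The CIs (1) to (3) hold by definition. If $d$ and $d'$ are neighbors and both $d[k]$ and $d'[k]$ exist, then these two elements are within distance $2n+1$ and hence equal. This gives (4).

Finally, let $d$ satisfy the left-hand side of (5), and put $h(b)=d[\kappa(b)]$. Clearly $h$ preserves concept assertions. If $r(b,b')\in\mathcal B$, then $h(b)$ has an $r$-successor of color $\kappa(b')$. This successor is within distance $2n+1$ of $h(b')$ and thus equal to it. So $h$ is a homomorphism. Some certificate $\gamma$ holds under $h$, and $d$ satisfies the disjunct for $\gamma$. ∎

**Proof of Theorem 6.** The construction in Lemma 3 gives $\mathsf{Ex}(\mathcal R_m)$ size $O(m)$. There are $O(m)$ comparison examples, each of size $O(m^2)$. Hence $E_m$ has size $O(m^3)$.

*A fitting $\mathcal{ALC}$-ontology exists.* Define a tree-shaped model $\mathcal M$ of $\mathcal R_m$ as follows. Each $L_0$-element carries a table, and the root $a$ is an $L_0$-element with an arbitrary table. An $L_0$-element with table $f$ has, for each $j$, one $r_j$-successor, which is an $L_0$-element with table $\mu_j(f)$. It is also the root of a full binary $\mathsf{ch}$-tree of depth $m$, whose node $w_1\cdots w_i$ satisfies $L_i$ and $P_{1,w_1},\dots,P_{i,w_i}$. The leaf $w$ satisfies $V_{f(w)}$ and has one $\mathsf{bit}$-successor in $B_{i,b}$ for each $(i,b)$. This successor satisfies $\mathsf{On}$ if $b=w_i$, and $\mathsf{Off}$ otherwise.

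Extend $\mathcal M$ to a model of $\mathcal R_m^+$ as in the proof of Lemma 3. The result is countable, has some finite degree $D$, and falsifies the negative query.

Let $h$ be a homomorphism to this model from the ABox of a comparison example for $j$. Predecessors are unique, so $h(x_m)=h(a)$ and $h(x'_m)=h(a')$ on every path. Thus $h(a)$ and $h(a')$ are leaves, at positions $w$ and $w'$, of trees with tables $f$ and $\mu_j(f)$. They satisfy a $j$-test, so $w'\ne w^j$. Choose $i$ such that $w'$ and $w^j$ differ in bit $i$. On the path for $(i,w_i)$, both $h(v)$ and $h(v')$ satisfy $\mathsf{On}$. Assigning $\mathsf{On}$ to these two individuals and $\top$ to all others gives a certificate.

The model therefore certifies the set $R$ of comparison examples. By Lemmas 3 and 6, the latter with $\mathcal L=\mathcal{ALC}$ and $E=E_m$, the ontology $\mathcal R_m^+\cup\mathcal O_{R,D}$ fits $E_m$. It is an $\mathcal{ALC}$-ontology once $\exists\mathsf{ch}^-.P_{i,b}\sqsubseteq P_{i,b}$ is rewritten as $P_{i,b}\sqsubseteq\forall\mathsf{ch}.P_{i,b}$.

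*Every fitting $\mathcal{ALCI}$-ontology $\mathcal H$ is large.* Call a model of $\mathcal H$ *clean* if $\mathsf{On}$ and $\mathsf{Off}$ are disjoint in it. Let $\mathcal I$ be clean. By Lemma 3, it satisfies $\mathcal R_m$. A *$w$-leaf* of $d\in L_0^{\mathcal I}$ is an element that is reachable from $d$ by $m$ $\mathsf{ch}$-edges and satisfies $L_m$ and all $P_{i,w_i}$. By the rules, $d$ has a $w$-leaf for every $w$.

**Claim.** Let $d,d'\in L_0^{\mathcal I}$ with $(d,d')\in r_j^{\mathcal I}$. Then a $w$-leaf $e$ of $d$ and a $w^j$-leaf $e'$ of $d'$ satisfy no $j$-test.

Suppose that they do, and let $(\mathcal A,q)$ be the comparison example for this test. Define $h:\mathcal A\to\mathcal I$ by sending $a$ to $e$ and $a'$ to $e'$, and sending the nodes $x_0,\dots,x_m$ and $x'_0,\dots,x'_m$ of every path along the $\mathsf{ch}$-paths from $d$ to $e$ and from $d'$ to $e'$. Consider the path for $(i,b)$. If $b\ne w_i$, then $e$ has a $\mathsf{bit}$-successor in $B_{i,b}\sqcap\mathsf{Off}$, and we send $v$ there. If $b=w_i$, then $b'$ differs from bit $i$ of $w^j$, and we send $v'$ to a $\mathsf{bit}$-successor of $e'$ in $B_{i,b'}\sqcap\mathsf{Off}$. The other one of $v,v'$ goes to any successor with the required label, which exists by the rules.

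By Lemma 1, $q$ has a match in $\mathcal I_{\mathcal A,h}$. This is a walk of length $2m+5$ from $a$ to $a'$. Each tree of $\mathcal I_{\mathcal A,h}$ is attached to a single individual, so the only such walks are the $2m$ paths of $\mathcal A$. On each of them, $v$ or $v'$ satisfies $\mathsf{Off}$ and hence not $\mathsf{On}$. This contradiction proves the claim.

Every leaf satisfies $V_0$ or $V_1$. Apply the claim to $d$ and a fixed $w^1$-leaf of an $r_1$-successor of $d$ in $L_0^{\mathcal I}$. It shows that all $w$-leaves of $d$ satisfy the same single $V_c$. Put $f_d(w)=c$. By the claim again, $f_{d'}=\mu_j(f_d)$ whenever $d,d'\in L_0^{\mathcal I}$ and $(d,d')\in r_j^{\mathcal I}$.

The negative example provides a clean $\mathcal I$ with $L_0^{\mathcal I}\ne\emptyset$. All tables are reachable by moves, so all of them occur in $\mathcal I$. As $\mu_1$ is a bijection, each table occurs at an $r_1$-successor of an $L_0$-element. Suppose that $\|\mathcal H\|<2^m$. Then $\mathcal H$ has fewer than $2^m$ subconcepts. So two such successors $d',d''$ have different tables but satisfy the same subconcepts of $\mathcal H$.

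Let $d\in L_0^{\mathcal I}$ be an $r_1$-predecessor of $d'$, and add $(d,d'')$ to $r_1^{\mathcal I}$. By induction, no subconcept of $\mathcal H$ changes its extension. Indeed, if $d''$ satisfies $C$, then so does $d'$, and $d$ already satisfied $\exists r_1.C$. If $d$ satisfies $C$ and $\exists r_1^-.C$ is a subconcept, then $d'$ satisfied it, and hence so did $d''$. The result is thus a clean model of $\mathcal H$ with the same tables. But then $f_{d''}=\mu_1(f_d)=f_{d'}$, a contradiction. ∎

## C Proofs for Section 6

**Proof of Theorem 7.** "If". CQ entailment in $\mathcal{ALCH}$ is in ExpTime (Lutz 2008). The best $\mathcal{ALCH}$-ontology for a sample is therefore a string of polynomial length whose bits can be computed in exponential time. If BPP = ExpTime, all bits can be computed in randomized polynomial time with total failure probability at most $\delta/2$. The sample bound in the proof of Theorem 2, applied with $\delta/2$, yields a learner.

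"Only if". First note that Lemma 1 holds for an $\mathcal{ALCH}$-ontology if we close $\mathcal I_{\mathcal A,h}$ under its role inclusions. The extension of $h$ remains a homomorphism to $\mathcal I$, and every outgoing edge in $\mathcal I$ still lifts along it, so all $\mathcal{ALC}$-concepts are preserved. The closure creates no new pairs of neighbors. Consequently, the proof of Lemma 3(2) also applies to $\mathcal{ALCH}$-ontologies.

Let $\chi$ be the characteristic function of an ExpTime-complete language. Given $x$, compute $\mathcal{ALC}$-ontologies $\mathcal G_0,\mathcal G_1$ in normal form, over disjoint names, such that $\mathcal G_b$ is satisfiable if and only if $b=\chi(x)$. With fresh names $R_0,R_1,F,\mathsf{Start},r,r_0,r_1$, let
$$\mathcal O=\bigcup_{b\in\{0,1\}}\big(\mathcal G_b[R_b,F]\cup\{\mathsf{Start}\sqcap\exists r_b.\top\sqsubseteq R_b\}\big),$$
$$\mathcal B=\{r(a,c_0),\ r_1(c_0,a'),\ r_0(a,c_1),\ r(c_1,a')\}.$$
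The positive examples are $\mathsf{Ex}(\mathcal O)$ and $(\mathcal B,\ \exists z\,(r_0(a,z)\wedge r_1(z,a')))$. The negative examples are $(\mathcal B,F(a))$ and $(\{\mathsf{Start}(a),r(a,a')\},\ \exists z\,F(z))$.

For $b=\chi(x)$, the polynomial size target $\mathcal O^+\cup\{r\sqsubseteq r_b\}$ entails the positive examples. For the first negative example, close $\mathcal B$ under $r\sqsubseteq r_b$ and leave all concept names empty. For the second, take a model of $\mathcal G_b$, let $R_b$ be its domain, and call one of its elements $a$. Put $a$ into $\mathsf{Start}$ and add a new $r$- and $r_b$-successor $a'$. Both interpretations are models of $\mathcal O$ and $r\sqsubseteq r_b$ in which $F$ is empty. By Lemma 3(3), the target fits.

Let $\mathcal H$ be any fitting $\mathcal{ALCH}$-ontology. By the first negative example, $\mathcal B$ and $\mathcal H$ have a model $\mathcal I$. In the closure of $\mathcal I_{\mathcal B,\mathrm{id}}$, the variable $z$ of the positive query must be mapped to some $c_b$. This requires a chain of role inclusions from $r$ to $r_b$ in $\mathcal H$. For any $b$ with such a chain, the countermodel for the second negative example has $a\in R_b$ and $F$ empty. By $(*)$, $\mathcal G_b$ is satisfiable, and so $b=\chi(x)$.

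Thus $\chi(x)$ can be read off $\mathcal H$ in polynomial time. Repeat examples until their number $k$ is a power of two, and run the learner on the uniform distribution with $\varepsilon=1/(2k)$ and $\delta=1/3$. With probability at least $2/3$, its output fits all examples. Hence the language is in BPP, and BPP = ExpTime. ∎
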